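\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\ii}{{\rm i}}
\newcommand{\N}{\mathbb N_0}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\hel}{d_{\rm H}}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\begin{document}

\title{Which counting sequences of integer-valued\\ autoregressive models can be verified?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The thinning operator of an integer-valued autoregressive (INAR) model is specified by the distributions of unobserved counting sequences. We determine how long a stationary series with counts of size $M$ must be for an operator to be tested against all alternatives at a given total variation distance, when the disturbance distribution is unknown. We prove upper and lower bounds for every operator in terms of one deterministic modulus, and a single test attains them. If the largest number of moments that such an alternative can match is $k$, then, apart from boundary values of the distance, the required length has exact order $M^k$. An operator can be verified at every accuracy from a series of polynomial length if and only if its counting distributions are determined by their moments. Binomial thinning is the only operator for which length $o(M^2)$ always suffices. For regular tails, Krein's integral decides between polynomial length and length $\exp\{\Theta(M^{1/2})\}$. If the disturbance has a known Poisson distribution, the criterion is the same and the exponent $1/2$ becomes $1/3$.
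\end{abstract}

\tableofcontents

\section{Introduction}
Time series of counts arise in epidemiology, criminology and population biology, and the INAR model of McKenzie (1985) and Al-Osh and Alzaid (1987) is a standard description of them. The model replaces multiplication by a thinning operator: each unit counted in the past contributes an unobserved random number of units to the present. These numbers form the counting sequence. They are Bernoulli variables in the original model, and Latour (1997) allowed general distributions. Particular choices were studied by Zhu and Joe (2003), Risti\'c, Bakouch and Nasti\'c (2009), and Bourguignon and Wei\ss{} (2017), among many others.

Goto and Fujimori (2023) asked whether such a choice can be checked against the data. They posed the hypothesis that the counting sequences and the disturbance have given distributions, and tested the relation between mean and variance that it implies. As they point out, their test cannot detect alternatives with the same first two moments. This leaves open whether the limitation lies in the test or in the data. When the counts are of size $M$, the counting variables are seen only through sums of about $M$ terms, to which a disturbance is added. Asymptotic theory for a fixed model hides the resulting loss of information in its constants.

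In this paper, we study the smallest length $n^*(\delta,M)$ at which some test distinguishes a given operator, or family of operators, from all alternatives at total variation distance at least $\delta$. Theorem \ref{thm:main} shows that this length is what it would be if the characteristic functions of the counting sequences were observed on a window of width $M^{-1/2}$ with precision $(nM)^{-1/2}$. The question thereby becomes a moment problem. Let $\rho_k$ be the largest distance from the null hypothesis that can be reached while preserving $k$ moments. We prove
\[
n^*(\delta,M)\asymp M^k\qquad\text{for }\rho_{k+1}<\delta<\rho_k ,
\]
and we deduce that an operator can be verified at polynomial length exactly when it is moment determinate. Binomial thinning needs length of order $M/\delta^2$. Poisson and geometric thinning need a power of $M$ that diverges as $\delta\to0$. Counting sequences with lognormal or power tails need length $\exp\{\Theta(\sqrt M)\}$. In particular, the limitation noted by Goto and Fujimori is shared by every test as long as $n=o(M^2)$.

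Regarding related work, Drost, van den Akker and Werker (2009) estimated the disturbance distribution efficiently under binomial thinning. Meintanis and Karlis (2014) tested its parametric form, and Faymonville, Jentsch and Wei\ss{} (2024) tested the binomial INAR model with an unspecified disturbance. These results keep the size of the counts fixed. The closest impossibility results concern growing branching processes. Lockhart (1982) showed that, under mild conditions, only two offspring moments of a supercritical process can be estimated consistently. Wei and Winnicki (1990), Winnicki (1991), and Braunsteins, Hautphenne and Kerlidis (2025) treated immigration, the critical case and controlled processes. In the stationary model every moment can eventually be learned, and the issue is the cost. To our knowledge, neither the order $M^k$ nor the criterion of determinacy has been obtained before.

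Several of our tools are borrowed. Describing a statistical problem by a modulus of continuity follows Donoho and Liu (1991), and estimating equations based on conditional characteristic functions appear in Singleton (2001). The role of the first unmatched moment is known for independent data; see Duval (2014) for coarsely sampled compound Poisson processes, and Bandeira, Niles-Weed and Rigollet (2020) and Wu and Yang (2020) for mixtures. The bound for power series on a short arc follows Borwein and Erd\'elyi (1997). The balance that produces the exponent $1/3$ is familiar from trace reconstruction and population recovery (De, O'Donnell and Servedio, 2017; Nazarov and Peres, 2017; Polyanskiy, Suresh and Wu, 2017).

The paper proceeds as follows. Section \ref{sec:pre} defines the model, the testing problem and the statistic. Section \ref{sec:test} gives the general bounds, Section \ref{sec:class} classifies the operators, and Section \ref{sec:pois} treats a known Poisson disturbance. Section \ref{sec:num} is a numerical illustration. The longer proofs are in the Appendix.

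\section{Preliminary}\label{sec:pre}
This section sets up the testing problem and introduces the statistic. Let $\{Z_t\}$ be the generalized INAR($p$) process
\begin{equation}\label{eq:model}
Z_t=\sum_{i=1}^p\sum_{j=1}^{Z_{t-i}}W_{i,t,j}+\epsilon_t,
\end{equation}
where the variables $W_{i,t,j}\sim F_i$ and $\epsilon_t\sim G$ take values in $\N:=\{0,1,\ldots\}$ and are independent of each other and of $\mathcal F_{t-1}:=\sigma(Z_s,s\le t-1)$. We call $\bm F:=(F_1,\ldots,F_p)$ the \emph{operator}. Write $m_j(F):=\sum_xx^jF(x)$, $\mu_i:=m_1(F_i)$ and $\mu:=\sum_i\mu_i$. If $\mu<1$ and all variances are finite, \eqref{eq:model} has a stationary solution with finite variance (Latour, 1997). We observe $Z_{1-p},\ldots,Z_n$ from this solution.

Fix $a\in(0,1/2)$ and a significance level $\alpha\in(0,1/2)$. For a positive integer $M$, define
\begin{align}
\mathcal C&:=\Big\{\bm F:\ a\le\mu\le1-a,\ \sum_{i=1}^pm_2(F_i)\le1/a\Big\},\label{eq:C}\\
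\mathcal P_M&:=\big\{(\bm F,G):\ \bm F\in\mathcal C,\ aM\le\E Z_t\le M/a,\ {\rm Var}\,\epsilon_t\le2M/a\big\}.\nonumber
\end{align}
Thus $M$ is the size of the counts, and $G$ is restricted only through its mean and variance. Put $\tv(F,F'):=\frac12\sum_x|F(x)-F'(x)|$ and $d(\bm F,\bm F'):=\sum_i\tv(F_i,F_i')$. The space $(\mathcal C,d)$ is compact, and the means are continuous on it. The null hypothesis is a set $\mathcal H$ of operators, for which we assume the following throughout.

\begin{ass}\label{ass}
The set $\mathcal H\subset\mathcal C$ is nonempty and closed, the inequalities in \eqref{eq:C} are strict on $\mathcal H$, and $x^2$ is uniformly integrable under the distributions occurring in $\mathcal H$.
\end{ass}

\begin{example}
Any single operator with $0<\mu<1$ and finite variances satisfies Assumption \ref{ass} for small $a$. So do the Bernoulli, Poisson and geometric families with unknown means, when $\mu$ ranges over a compact subset of $(0,1)$.
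\end{example}

For $\delta>0$, we consider the problem
\begin{equation}\label{eq:hyp}
H_0:\ \bm F\in\mathcal H\qquad\text{versus}\qquad K_\delta:\ d(\bm F,\mathcal H)\ge\delta .
\end{equation}
Let $n^*(\delta,M)$ be the smallest $n$ for which some test of \eqref{eq:hyp} has both error probabilities at most $\alpha$, uniformly over $(\bm F,G)\in\mathcal P_M$.

Let $\bm\phi:=(\phi_1,\ldots,\phi_p)^\top$ and $\gamma$ be the characteristic functions of $\bm F$ and $G$. Primed symbols refer to $(\bm F',G')$. With $|\cdot|$ the Euclidean norm, put $\|g\|_h^2:=(2h)^{-1}\int_{-h}^h|g(u)|^2du$. Our results are expressed through the modulus
\[
\Delta(\delta,h):=\inf\big\{\|\bm\phi-\bm\phi'\|_h:\ \bm F\in\mathcal H,\ \bm F'\in\mathcal C,\ d(\bm F',\mathcal H)\ge\delta\big\},
\]
where $\inf\emptyset:=\infty$.

To define the statistic, let $\bm Y_{t-1}:=(Z_{t-1},\ldots,Z_{t-p})^\top$, $\bm1:=(1,\ldots,1)^\top$ and $\bm\phi^{\bm x}:=\prod_i\phi_i^{x_i}$. The model gives
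\begin{equation}\label{eq:ccf}
\E\big(e^{\ii uZ_t}\mid\mathcal F_{t-1}\big)=\gamma(u)\bm\phi(u)^{\bm Y_{t-1}}.
\end{equation}
For constants $A,\eta>0$, set $h:=\eta/\sqrt M$,
\[
\bm\xi_t:=\frac{\bm Y_{t-1}-Z_0\bm1}{\sqrt M},\qquad
\bm b_t:=(1,\bm\xi_t^\top)^\top\,\mathbb I\{|\bm\xi_t|_\infty\le A\},
\]
and eliminate the unknown factor $\gamma(u)$ by least squares:
\[
T_n(\bm F):=\frac1{2h}\int_{-h}^h\min_{z\in\mathbb C}\Big|\frac1{\sqrt n}\sum_{t=1}^n\big(e^{\ii uZ_t}-z\,\bm\phi(u)^{\bm Y_{t-1}}\big)\bm b_t\Big|^2du .
\]
The proposed test rejects $H_0$ when $\inf_{\bm F\in\mathcal H}T_n(\bm F)>\tau:=2(1+pA^2)/\alpha$.

Below, $c$ and $C$ are positive constants that may change from line to line and never depend on $n$, $M$ or $h$. We write $f\asymp g$ if $cg\le f\le Cg$ for all large values of the argument, and $\sinc x:=(\sin x)/x$.

\section{Main results}
\subsection{Size, power and optimality of the proposed test}\label{sec:test}
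In this subsection, we first bound the errors of the test and then show that no other test does essentially better.

\begin{theorem}\label{thm:test}
There are constants $A,\eta,C$, depending only on $p,a,\alpha$, with the following properties.
\begin{itemize}
\item[(i)] Under $H_0$, the test rejects with probability at most $\alpha$, for every $n$, $M$ and $G$ and any initial values.
\item[(ii)] If the data follow $(\bm F',G')\in\mathcal P_M$, $\min(n,M)\ge C$, and
$nM\inf_{\bm F\in\mathcal H}\|\bm\phi-\bm\phi'\|_h^2\ge C$,
then the test rejects with probability at least $1-\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(\bm F',G')$ be the true model. By \eqref{eq:ccf},
\[
\bm R(u):=n^{-1/2}\sum_{t=1}^n\big(e^{\ii uZ_t}-\gamma'(u)\bm\phi'(u)^{\bm Y_{t-1}}\big)\bm b_t
\]
is a sum of martingale differences, and $\E|\bm R(u)|^2\le1+pA^2$. Hence $\Prob(\|\bm R\|_h^2>\tau)\le\alpha/2$. Since $T_n(\bm F')\le\|\bm R\|_h^2$, this proves (i).

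For (ii), take $A$ from Lemma \ref{lem:design}. With probability at least $1-\alpha$, we have $\|\bm R\|_h^2\le\tau$, $Z_0\le2M/a$, and the smallest eigenvalue of $\bm J:=n^{-1}\sum_t\bm b_t\bm b_t^\top$ is at least $c$. We work on this event. Fix $\bm F\in\mathcal H$, $z\in\mathbb C$ and $|u|\le h$, and let $\eta\le1/2$. Since $|\phi_i(u)-1|\le h$, the vector $\bm\beta:=\sqrt M(\log\phi_i(u))_{i\le p}$ satisfies $|\bm\beta|_\infty\le2\eta$, and so does $\bm\beta'$. Put
\[
r:=z\,\bm\phi(u)^{Z_0\bm1},\qquad r':=\gamma'(u)\bm\phi'(u)^{Z_0\bm1},\qquad
\bm v:=\begin{pmatrix}r'-r\\ r'(\bm\beta'-\bm\beta)\end{pmatrix}.
\]
The number $r'$ is the value at $u$ of the characteristic function of a distribution with variance at most $CM$. Thus $|r'|^2\ge1-C\eta^2\ge1/4$ for small $\eta$. For $|\bm\xi|_\infty\le A$,
\[
r'e^{\bm\xi^\top\bm\beta'}-re^{\bm\xi^\top\bm\beta}
=(r'-r)e^{\bm\xi^\top\bm\beta}+r'\big(e^{\bm\xi^\top\bm\beta'}-e^{\bm\xi^\top\bm\beta}\big)
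=(1,\bm\xi^\top)\bm v+O(\eta|\bm v|).
\]
Therefore, for small $\eta$,
\[
\Big|\frac1n\sum_{t=1}^n\big(\gamma'(u)\bm\phi'(u)^{\bm Y_{t-1}}-z\,\bm\phi(u)^{\bm Y_{t-1}}\big)\bm b_t\Big|
\ge|\bm J\bm v|-C\eta|\bm v|\ge c|\bm\beta'-\bm\beta|.
\]
The exponential function is $1$-Lipschitz on the left half-plane, so $|\bm\beta'-\bm\beta|\ge\sqrt M|\bm\phi'(u)-\bm\phi(u)|$. As $z$ is arbitrary, we obtain
$T_n(\bm F)^{1/2}\ge c\sqrt{nM}\|\bm\phi-\bm\phi'\|_h-\sqrt\tau$ for all $\bm F\in\mathcal H$, which proves (ii).
\end{proof}

The next theorem is the central result of the paper.

\begin{theorem}\label{thm:main}
Let $0<\delta<\delta'$. There are constants $c,C,\Lambda$ such that, for all large $M$,
\[
\frac{c}{M\,\Delta(\delta',\Lambda/\sqrt M)^2}-C\log M\ \le\ n^*(\delta,M)\ \le\ \frac{C}{M\,\Delta(\delta,\eta/\sqrt M)^2}+C .
\]
The upper bound is attained by the proposed test.
\end{theorem}

\begin{proof}
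The upper bound follows from Theorem \ref{thm:test}. The lower bound is proved in Appendix \ref{app:lower}.
\end{proof}

\begin{remark}
Apart from the additive terms, the two bounds differ only in their constants and by an arbitrarily small change of $\delta$. No moment beyond the second is assumed. The precision $(nM)^{-1/2}$ has a simple explanation. An unknown disturbance can imitate the sum of any fixed number, of order $M$, of counting variables. Only the fluctuation in their number, which has order $\sqrt M$, carries information about the operator.
\end{remark}

\subsection{Classification of the operators}\label{sec:class}
In this subsection, we evaluate the modulus and hence $n^*$. Write $F'\sim_kF$ if $F'-F$ has finite support and $\sum_xx^j\{F'(x)-F(x)\}=0$ for $j\le k$. For operators, the relation is understood componentwise. Define the nonincreasing sequence
\[
\rho_k:=\sup\big\{d(\bm F',\mathcal H):\ \bm F\in\mathcal H,\ \bm F'\in\mathcal C,\ \bm F'\sim_k\bm F\big\},\qquad k\ge1 .
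\]
For $k\ge2$, the condition $\bm F'\in\mathcal C$ is automatic. If in addition the $k$th moments are finite on $\mathcal H$, Lemma \ref{lem:stab} shows that the requirement of finite support can be dropped without changing $\rho_k$. The following lemma is proved in Appendix \ref{app:mod}.

\begin{lemma}\label{lem:mod}
Let $\delta>0$ and $k\ge1$. The following statements hold for all small $h$.
\begin{itemize}
\item[(i)] $\Delta(\delta,h)\ge e^{-C/h}$.
\item[(ii)] If $\delta<\rho_k$, then $\Delta(\delta,h)\le Ch^{k+1}$.
\item[(iii)] If $\delta>\rho_{k+1}$ and $x^{k+1}$ is uniformly integrable on $\mathcal H$, then $\Delta(\delta,h)\ge ch^{k+1}$.
\item[(iv)] If all distributions in $\mathcal H$ are Bernoulli, then $\Delta(\delta,h)\ge c\delta h^2$, with $c$ independent of $\delta$.
\item[(v)] Let $\bm F\in\mathcal H$ have a component with $F_i(x)\ge e^{-\omega(x)}$ for all $x\in\N$, where $\omega$ is nondecreasing on $[0,\infty)$ and $\int_1^\infty\omega(x)x^{-3/2}dx<\infty$. Then there is $\bm F'\in\mathcal C$, depending on $h$, with $d(\bm F,\bm F')\ge c$ and $\sup_{|u|\le h}|\bm\phi(u)-\bm\phi'(u)|\le e^{-c/h}$.
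\end{itemize}
\end{lemma}

Our first consequence is that each additional moment costs exactly one factor $M$.

\begin{theorem}\label{thm:ladder}
Let $k\ge1$. If $\delta<\rho_k$, then $n^*(\delta,M)\ge cM^k$ for large $M$. If $\delta>\rho_{k+1}$ and $x^{k+1}$ is uniformly integrable on $\mathcal H$, then $n^*(\delta,M)\le CM^k$ for large $M$. Thus, under this integrability condition,
\[
n^*(\delta,M)\asymp M^k\qquad\text{whenever }\rho_{k+1}<\delta<\rho_k .
\]
\end{theorem}

\begin{proof}
Insert Lemma \ref{lem:mod}(ii), at some $\delta'\in(\delta,\rho_k)$, and Lemma \ref{lem:mod}(iii) into Theorem \ref{thm:main}.
\end{proof}

The proposed test attains this order without knowledge of $k$ or $\delta$. Next, call a distribution on $\N$ \emph{determinate} if all its moments are finite and no other distribution on $\N$ has the same moments.

\begin{theorem}\label{thm:det}
Let $\mathcal H=\{\bm F\}$.
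\begin{itemize}
\item[(i)] For every $\delta>0$ there is a $k$ with $n^*(\delta,M)=O(M^k)$ if and only if $F_1,\ldots,F_p$ are determinate.
\item[(ii)] One $k$ serves for all $\delta$ if and only if $F_1,\ldots,F_p$ have finite support.
\item[(iii)] We have $n^*(\delta,M)=o(M^2)$ for every $\delta>0$ if and only if $F_1,\ldots,F_p$ are Bernoulli distributions. In that case,
\[
cM/\delta^2\le n^*(\delta,M)\le CM/\delta^2
\]
for small $\delta$ and $M\ge M_0(\delta)$, where $c$ and $C$ do not depend on $\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let all $F_i$ be determinate, and let $\bm F^k\sim_k\bm F$. Each moment of $\bm F^k$ is eventually constant in $k$. By uniform integrability, every limit point of $\{\bm F^k\}$ has the moments of $\bm F$ and so equals $\bm F$. Hence $\rho_k\to0$, and Theorem \ref{thm:ladder} gives a polynomial bound.

Conversely, let $F=F_i$ fail to be determinate. By Theorem \ref{thm:ladder}, it suffices to show $\inf_k\rho_k>0$. If all moments of $F$ are finite and are shared by $F'\ne F$, then Lemma \ref{lem:stab}, applied to the constant sequence $F'$, gives $\rho_k\ge\tv(F,F')$.

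Otherwise, let $r$ be the smallest integer with $m_r(F)=\infty$. The support of $F$ is infinite, so $N(g):=\sum_{x\ge1}|g(x)|F(x)$ is a norm on the polynomials of degree less than $r$. Fix $t\in(0,F(0))$ such that $t|g(0)|<N(g)$ for all nonzero such $g$. Let $\mathcal V$ be the convex set of finitely supported $\psi$ on $\{1,2,\ldots\}$ with $\psi\ge-F$. We claim that, for each $k$, some $\psi\in\mathcal V$ satisfies
\[
\Big(\sum_xx^j\psi(x)\Big)_{0\le j\le k}=(t,0,\ldots,0).
\]
If not, separation in $\mathbb R^{k+1}$ gives a nonzero polynomial $g$ with $\sum_xg(x)\psi(x)\ge tg(0)$ on $\mathcal V$. Large point masses show that $g\ge0$ on $\{1,2,\ldots\}$, and truncations of $-F$ then show that $N(g)\le t|g(0)|$. Finiteness of $N(g)$ forces $\deg g<r$, which contradicts the choice of $t$. Adding $\psi$ to $F$ and removing mass $t$ from $0$, we obtain $\rho_k\ge t$ for all $k$.

(ii) Let all $F_i$ be supported on $\{0,\ldots,r\}$. If $F_i'\sim_{r+1}F_i$, then $\sum_x\binom x{r+1}F_i'(x)=0$. So $F'_i$ is supported on $\{0,\ldots,r\}$ as well, and equality of moments gives $F_i'=F_i$. Thus $\rho_{r+1}=0$ and $n^*=O(M^r)$. If some $F_i$ has infinite support, add to it a small multiple of the weights of the divided difference at $k+2$ of its atoms. This shows that $\rho_k>0$ for every $k$.

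(iii) Suppose that $F_i(y)>0$ for some $y\ge2$. We also have $F_i(0)\ge1-\mu_i>0$. The divided difference at $0,1,y,y+1$ has negative weights only at $0$ and $y$. Hence $\rho_2>0$, and $n^*\ge cM^2$ for $\delta<\rho_2$.

In the Bernoulli case, the upper bound follows from Theorem \ref{thm:test} and Lemma \ref{lem:mod}(iv). For the lower bound, add the masses $2\delta(1,-2,1)$ at $0,1,2$ to a component with $\mu_i>0$. This gives $\Delta(2\delta,h)\le2\delta h^2$ for small $\delta$, and \eqref{eq:lower} with $\delta'=2\delta$ and $\Lambda=12$ completes the proof.
\end{proof}

\begin{remark}
The alternatives missed by the test of Goto and Fujimori (2023) reach distance $\rho_2$. For binomial thinning $\rho_2=0$, so the mean and variance relation is equivalent to the distributional hypothesis on the operator. For every other operator $\rho_2>0$, and no test works at an accuracy $\delta<\rho_2$ unless $n\ge cM^2$.
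\end{remark}

For distributions with regular tails, nothing lies between polynomial length and the largest possible length.

\begin{theorem}\label{thm:krein}
Let $\mathcal H=\{\bm F\}$. Suppose that each $F_i$ of infinite support is positive on $\N$ and satisfies $-\log F_i(x)\asymp\omega_i(x)$, where $\omega_i\ge0$ is increasing on $[1,\infty)$ and $\omega_i(e^y)$ is convex in $y$. For these $i$, put $\mathcal K_i:=\int_1^\infty\omega_i(x)x^{-3/2}dx$.
\begin{itemize}
\item[(i)] If every $\mathcal K_i$ is infinite, then $n^*(\delta,M)$ is bounded by a power of $M$ for every $\delta>0$.
\item[(ii)] If some $\mathcal K_i$ is finite, then $\log n^*(\delta,M)\asymp\sqrt M$ for every small $\delta>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) follows from Theorem \ref{thm:main} and Lemma \ref{lem:mod}(i) and (v), with $\omega(x):=C+C\omega_i(\max(x,1))$.

For (i), we check determinacy, which is a discrete form of a result of Lin (1997). We have $F_i\le Ce^{-\omega}$ with $\omega:=c\omega_i$. The function $s(x):=x\omega'(x)$, with $\omega'$ the right derivative, is nondecreasing, and Fubini's theorem gives $\int_1^\infty s(x)x^{-3/2}dx=\infty$. Hence $x_j:=\inf\{x\ge1:s(x)\ge j\}$ is finite and
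\[
\sum_{j\ge1}x_j^{-1/2}\ge\frac12\int_1^\infty\{s(x)-1\}x^{-3/2}dx=\infty .
\]
The function $x^{j+2}e^{-\omega(x)}$ is nonincreasing beyond $x_{j+2}$, and $x^2e^{-\omega(x)}$ is bounded. Thus, with $C$ independent of $j$,
\[
m_j(F_i)\le x_{j+2}^j+Cx_{j+2}^{j+2}e^{-\omega(x_{j+2})}\sum_{x\ge1}x^{-2}\le Cx_{j+2}^j .
\]
So $\sum_jm_j(F_i)^{-1/(2j)}=\infty$. By Carleman's theorem (Schm\"udgen, 2017, Chapter 4), this condition implies that no other distribution on $[0,\infty)$ has the same moments. Distributions of finite support are determinate too, and Theorem \ref{thm:det}(i) applies.
\end{proof}

\begin{example}
Poisson counting sequences have $\omega(x)=x\log x$. Geometric and negative binomial ones, and the unbounded ones of Zhu and Joe (2003) and Bourguignon and Wei\ss{} (2017), have $\omega(x)=x$. All of them can be verified at polynomial length, with an exponent that diverges as $\delta\to0$. Discrete Weibull tails, $\omega(x)=x^b$, can be verified at polynomial length if and only if $b\ge1/2$. Lognormal tails, $\omega(x)=\log^2x$, and power tails, $\omega(x)=\log x$, cannot.
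\end{example}

\subsection{A known Poisson disturbance}\label{sec:pois}
The lower bound in Theorem \ref{thm:main} uses specially constructed disturbances. In this subsection, we show that the criterion of determinacy does not depend on them. Let $n^\circ(\delta,M)$ be defined like $n^*(\delta,M)$, but with $G$ known to be the Poisson distribution $\pi_M$ with mean $M$. These models belong to $\mathcal P_M$, so $n^\circ\le n^*$.

\begin{theorem}\label{thm:pois}
\begin{itemize}
\item[(i)] If $k\ge2$ and $\delta<\rho_k$, then $n^\circ(\delta,M)\ge cM^{k-1}$ for large $M$. Consequently, Theorem \ref{thm:det}(i) and (ii) also hold for $n^\circ$.
\item[(ii)] In the situation of Theorem \ref{thm:krein}(ii), $\log n^\circ(\delta,M)\asymp M^{1/3}$ for every small $\delta>0$.
\end{itemize}
\end{theorem}

The proof is given in Appendix \ref{app:pois}.

\section{Numerical illustration}\label{sec:num}
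In this section, we bound the exponent for $p=1$ and Poisson thinning with a given mean $\mu$. The values below come from exact inequalities, and no simulation is involved. For $k\ge2$,
\begin{equation}\label{eq:rho}
e^{-\mu}\frac{(2\mu)^k}{(k+1)!}\le\rho_k\le\frac{(2\mu)^k}{k!}.
\end{equation}
For the lower bound, add $e^{-\mu}\mu^k(z-1)^{k+1}/(k+1)!$ to the probability generating function. Its coefficients remain nonnegative because $\mu<1$. For the upper bound, note that a probability generating function equals its Taylor polynomial of degree $k-1$ at $1$ plus $(z-1)^kR(z)$, where $R$ has nonnegative coefficients with sum $\E\binom Wk$. If $F'\sim_kF$, the two Taylor polynomials agree and both sums equal $\mu^k/k!$.

By \eqref{eq:rho} and Theorem \ref{thm:ladder}, the exponent is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$ as $\delta\to0$. Table \ref{tab} shows that it exceeds one already at coarse accuracy. The results concern orders of magnitude only. We have not optimized the constants, and the critical value $\tau$ is conservative.

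\begin{table}[ht]
\centering
\caption{Order of $n^*(\delta,M)$ for $p=1$ and $\mu=1/2$}\label{tab}
\begin{tabular}{ccc}
$\delta$&binomial thinning&Poisson thinning\\\hline
$0.1$&$M$&between $M^2$ and $M^3$\\
$0.02$&$M$&between $M^3$ and $M^4$\\
$0.005$&$M$&between $M^4$ and $M^5$
\end{tabular}
\end{table}

\appendix

\section{Auxiliary results on the process}
In this section, $(\bm F,G)\in\mathcal P_M$, $\bar m$ is the stationary mean, and $q_{\bm x}$ is the distribution of $Z_t$ given $\bm Y_{t-1}=\bm x$. Constants depend only on $p,a,\alpha$.

\begin{lemma}\label{lem:mom}
The stationary process satisfies ${\rm Var}\,Z_t\le CM$. The process started from the state $M\bm1$ satisfies $\E(Z_t-\bar m)^2\le CM+(M-\bar m)^2$.
\end{lemma}

\begin{proof}
In both cases $Z_t-\bar m=\sum_i\mu_i(Z_{t-i}-\bar m)+e_t$, where $e_t:=Z_t-\E(Z_t\mid\mathcal F_{t-1})$. Hence $\E Z_t\le M/a$ and $\E e_t^2\le M/a^2+2M/a$. By Minkowski's inequality, the $L^2$ norm $s_t$ of $Z_t-\bar m$ satisfies $s_t\le(1-a)\max_is_{t-i}+C\sqrt M$. Both claims follow.
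\end{proof}

\begin{lemma}\label{lem:design}
There is $A\ge1$ such that, for $\min(n,M)\ge C$, the following holds with probability at least $1-\alpha/2$: $Z_0\le2M/a$, and the smallest eigenvalue of $n^{-1}\sum_{t=1}^n\bm b_t\bm b_t^\top$ is at least $c$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of integers within $A\sqrt M/2$ of $\bar m$, and let $I_t$ be the indicator that $Z_{t-1},\ldots,Z_{t-2p}\in\mathcal B$. By Lemma \ref{lem:mom} and the inequalities of Chebyshev and Markov, we can fix $A$ so that
\[
\Omega_0:=\Big\{Z_0\in\mathcal B,\ \sum_{t=1}^nI_t\ge n/2\Big\}
\]
has probability at least $1-\alpha/4$. For large $M$, we have $\mathcal B\subset[aM/2,2M/a]$.

Some $F_i$ has $\mu_i\ge a/p$. It satisfies $1-F_i(0)\ge\mu_i^2/m_2(F_i)\ge a^3/p^2$, and $F_i(x)\le1-a$ for $x\ge1$. The Kolmogorov--Rogozin inequality (Rogozin, 1961) states that
\[
\max_xF^{*N}(x)\le C\{N(1-\max_xF(x))\}^{-1/2}.
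\]
So every atom of $q_{\bm x}$ is at most $CM^{-1/2}$ when $\bm x\in\mathcal B^p$. Applying this $p$ times gives
\begin{equation}\label{eq:atom}
\Prob(I_t=1,\ \bm Y_{t-1}=\bm x\mid\mathcal F_{t-p-1})\le CM^{-p/2}.
\end{equation}

Put $\bm\zeta(\bm x):=(1,(\bm x-\bar m\bm1)^\top/\sqrt M)^\top$, and take a real unit vector $\bm v$ and $s\le1/4$. If $|\bm v^\top\bm\zeta(\bm x)|\le2s$ for some $\bm x\in\mathcal B^p$, then one of the last $p$ coordinates of $\bm v$ has modulus at least $c$. Hence this inequality holds for at most $C(s+M^{-1/2})M^{p/2}$ points of $\mathcal B^p$. By \eqref{eq:atom}, we can fix $s$ so that, for large $M$, the variable $U_t:=I_t\,\mathbb I\{|\bm v^\top\bm\zeta(\bm Y_{t-1})|\le2s\}$ satisfies $\E(U_t\mid\mathcal F_{t-p-1})\le1/8$.

For any $\mathcal F_{t-1}$-measurable indicators $U_t$, the differences $U_t-\E(U_t\mid\mathcal F_{t-p-1})$ are uncorrelated at lags $p$ and larger. Therefore
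\begin{equation}\label{eq:avg}
\E\Big[\frac1n\sum_{t=1}^n\{U_t-\E(U_t\mid\mathcal F_{t-p-1})\}\Big]^2\le\frac{2p}n .
\end{equation}
Take a finite net of the unit sphere with mesh $s/(1+pA)$. By \eqref{eq:avg}, with probability at least $1-C/n$ we have $\sum_tU_t\le n/4$ for every $\bm v$ in the net. If $\Omega_0$ also occurs, then for every unit vector $\bm v$ at least $n/4$ indices satisfy $I_t=1$ and $|\bm v^\top\bm\zeta(\bm Y_{t-1})|\ge s$. On $\Omega_0$, the vectors $\bm b_t$ with $I_t=1$ are the images of $\bm\zeta(\bm Y_{t-1})$ under one linear map whose inverse has norm at most $C$. The claim follows.
\end{proof}

Let $\hel^2(q,q'):=\sum_y\{\sqrt{q(y)}-\sqrt{q'(y)}\}^2$. The metric $\hel$ does not increase under convolution with a common distribution, and $\hel^2\le2\tv$.

\begin{lemma}\label{lem:two}
Let $(\bm F,G),(\bm F',G')\in\mathcal P_M$, with $M$ large. Suppose that $\E\,\hel^2(q_{\bm Y_t},q'_{\bm Y_t})\le\kappa$ at all times, under both models started from $M\bm1$. If a test between the two stationary models has both error probabilities at most $\alpha$, then $n\ge c/\kappa-C\log M$.
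\end{lemma}

\begin{proof}
Start both processes from $M\bm1$ at time $-T$, together with a third process whose transition distributions are $(q_{\bm x}+q'_{\bm x})/2$. The Kullback--Leibler divergence of $q$ from $(q+q')/2$ is at most $\frac12\sum(q-q')^2/(q+q')\le\hel^2(q,q')$, and the same holds for $q'$. By the chain rule and Pinsker's inequality, the laws of the first two processes up to time $n$ are within total variation distance $\{2(n+T)\kappa\}^{1/2}$.

A solution of \eqref{eq:model} is the sum of the descendants of its state at time $-T$ and the descendants of the later disturbances. The second part can be taken to be the same for the stationary process and for the process started from $M\bm1$. In both, the first part has mean at most $(M/a)(1-a)^{j/p}$ after $j$ steps. For $T=\lceil C\log M\rceil$, the two therefore coincide from time $1-p$ onwards with probability at least $1-1/M$. Consequently, $1-2\alpha\le\{2(n+T)\kappa\}^{1/2}+2/M$.
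\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:lower}
Put $\ell:=M^{-1/2}$ and $S:=M^{3/2}$. Fix $\Lambda\ge12$ and write $\Delta:=\Delta(\delta',\Lambda\ell)$, which we may assume to be finite. We prove that, for large $M$,
\begin{equation}\label{eq:lower}
n^*(\delta,M)\ge\frac c{M\big(\Lambda\Delta^2+e^{-a^2\sqrt M/4}\big)}-C\log M,
\end{equation}
where $c$ and $C$ depend only on $p,a,\alpha$. By Lemma \ref{lem:mod}(i), a large enough $\Lambda$ gives $\Delta^2\ge e^{-a^2\sqrt M/4}$, so \eqref{eq:lower} implies the theorem.

\medskip\noindent\emph{Step 1: a smoothing distribution and a cutoff.}
The even function $K(y):=\sinc^4(y-\pi/4)+\sinc^4(y+\pi/4)$ lies between two positive multiples of $(1+|y|)^{-4}$. It is the Fourier transform of a complex measure on $[-4,4]$ of total variation at most $2$. On $\mathbb Z$, define
\[
B(y):=c_M\,\ell K(\ell y)e^{-y^2/S},\qquad \chi(x):=\sinc^6(\ell x)e^{-2x^2/S},
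\]
where $c_M\to1/\int K$ makes $B$ a probability distribution. It has mean zero. Since $\int y^2K/\int K=3/4+\pi^2/16<2$, its variance is at most $2M$ for large $M$.

\medskip\noindent\emph{Step 2: the alternative operator.}
By compactness, there are $\bm F\in\mathcal H$ and $\bm F^\circ\in\mathcal C$ with $d(\bm F^\circ,\mathcal H)\ge\delta'$ and $\|\bm\phi-\bm\phi^\circ\|_{\Lambda\ell}=\Delta$. Fix $\theta\in(0,1)$ with $(1-\theta)p<\delta'-\delta$, and set
\[
\nu_i:=F_i^\circ-F_i,\qquad s_i:=\sum_x\chi(x)\nu_i(x),\qquad
F_i':=\frac{F_i+\theta\chi\nu_i}{1+\theta s_i}.
\]
As $M\to\infty$, we have $\chi\to1$ pointwise and $s_i\to0$. Since $0\le\chi\le1$, each $F'_i$ is a probability distribution. It differs from $(1-\theta)F_i+\theta F_i^\circ$ by $o(1)$, both in total variation and in mean. Moreover,
\[
(1+\theta s_i)\,m_2(F_i')\le(1-\theta)m_2(F_i)+\theta m_2(F_i^\circ)+\sum_xx^2\{1-\chi(x)\}F_i(x),
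\]
and the last sum is $o(1)$ by Assumption \ref{ass}. That assumption and compactness also show that the inequalities in \eqref{eq:C} hold on $\mathcal H$ with a uniform margin. Hence $\bm F'\in\mathcal C$ and $d(\bm F',\mathcal H)\ge\delta$ for large $M$.

\medskip\noindent\emph{Step 3: exchanging one counting variable.}
We show that
\begin{equation}\label{eq:one}
\hel^2(B*F_i,B*F_i')\le C\big(\Lambda\Delta^2+e^{-\sqrt M/5}\big).
\end{equation}
Consider $g(x)=g_0(x)e^{-r(x-x_0)^2/S}$ on $\mathbb Z$, where $r\in\{2,3\}$, $x_0\in\mathbb R$, and $g_0$ is the Fourier transform of a measure on $[-10\ell,10\ell]$ of total variation at most $2$. By Poisson summation, the Fourier series of the Gaussian factor has modulus at most $C\sqrt Se^{-S\ell^2/3}$ at distance at least $2\ell$ from $2\pi\mathbb Z$. Since $S\ell^2=\sqrt M$, the Fourier series of $g$ has modulus at most $\frac12e^{-\sqrt M/4}$ on $12\ell\le|u|\le\pi$. Parseval's identity, with the Cauchy--Schwarz inequality on $|u|\le12\ell$, now gives
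\begin{equation}\label{eq:pair}
\Big|\sum_x\nu_i(x)g(x)\Big|\le C\sqrt\Lambda\,\Delta\Big(\ell\sum_{x\in\mathbb Z}|g(x)|^2\Big)^{1/2}+e^{-\sqrt M/4}.
\end{equation}
The choice $g=\chi$ yields $|s_i|\le C\sqrt\Lambda\Delta+e^{-\sqrt M/4}$.

Next, $2x^2+(y-x)^2=3(x-y/3)^2+2y^2/3$. Thus $\chi(x)B(y-x)=c_M\ell e^{-2y^2/(3S)}g_y(x)$, where
\[
g_y(x):=\sinc^6(\ell x)K(\ell(y-x))e^{-3(x-y/3)^2/S}\le C(1+\ell|x|)^{-2}(1+\ell|y|)^{-4}.
\]
Apply \eqref{eq:pair} to $g_y$, and use $F_i'-F_i=\theta(\chi\nu_i-s_iF_i)/(1+\theta s_i)$. We obtain
\[
|B*F_i'-B*F_i|(y)\le C\big\{\sqrt\Lambda\,\Delta\,w(y)+|s_i|\,(B*F_i)(y)\big\}+e(y),
\]
where $w(y):=\ell(1+\ell|y|)^{-4}e^{-2y^2/(3S)}$ and $e(y):=C\ell e^{-\sqrt M/4}e^{-2y^2/(3S)}$. Here $\sum_ye(y)\le e^{-\sqrt M/5}$ for large $M$. Since $F_i(0)\ge a$, we have $B*F_i\ge aB$, and so
\[
\sum_y\frac{w(y)^2}{(B*F_i)(y)}\le C\sum_y\ell(1+\ell|y|)^{-4}e^{-y^2/(3S)}\le C .
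\]
For positive numbers with $|q-q'|\le v_1+v_2$, we have
\[
(\sqrt q-\sqrt{q'})^2\le\min\{(q-q')^2/q,\ |q-q'|\}\le4v_1^2/q+2v_2 .
\]
Taking $v_2=e(y)$ and summing over $y$ proves \eqref{eq:one}.

\medskip\noindent\emph{Step 4: the disturbances.}
We let the disturbance of each model contain $M$ counting variables of the other model at every lag. Take independent variables
\[
U\sim B,\qquad V\sim(F_1*\cdots*F_p)^{*M},\qquad V'\sim(F_1'*\cdots*F_p')^{*M},
\]
and put $j:=\lceil(1-\mu-\mu')M\rceil$. Let $G$ and $G'$ be the distributions of the positive parts of $U+V'+j$ and $U+V+j$, respectively.

The variable $U+V'+j$ has mean $(1-\mu)M+O(1)$, which is at least $aM$, and variance at most $2M+M/a\le2M/a$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives $\Prob(V'-\E V'<-aM/2)\le e^{-a^3M/8}$. Also $\Prob(U<-aM/2)\le Ce^{-a^2\sqrt M/4}$. Hence
\begin{equation}\label{eq:neg}
\Prob(U+V'+j<0)\le Ce^{-a^2\sqrt M/4}.
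\end{equation}
Taking the positive part thus changes the mean by $o(1)$, and it does not increase the variance. The same holds for $G'$. Both $(\bm F,G)$ and $(\bm F',G')$ therefore have stationary mean $M+O(1)$ and belong to $\mathcal P_M$.

Up to a total variation error bounded as in \eqref{eq:neg}, $q_{\bm x}$ is the distribution of $U+j$ plus, for each $i$, $x_i$ independent variables from $F_i$ and $M$ from $F_i'$. The same description holds for $q'_{\bm x}$, with the numbers $x_i$ and $M$ interchanged. One passes from the first sum to the second by exchanging $\sum_i|x_i-M|$ variables. The triangle inequality and \eqref{eq:one} give
\[
\hel^2(q_{\bm x},q'_{\bm x})\le C\big(1+|\bm x-M\bm1|^2\big)\big(\Lambda\Delta^2+e^{-a^2\sqrt M/4}\big).
\]
By Lemma \ref{lem:mom}, Lemma \ref{lem:two} applies with $\kappa=CM(\Lambda\Delta^2+e^{-a^2\sqrt M/4})$. This proves \eqref{eq:lower}.\qed

\section{Proof of Lemma \ref{lem:mod}}\label{app:mod}
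This section uses none of the statistical results. We first show that approximate agreement of moments can be made exact.

\begin{lemma}\label{lem:stab}
Let $F,F^1,F^2,\ldots$ be distributions on $\N$ with finite $r$th moments, such that $m_j(F^l)\to m_j(F)$ for $j\le r$. Then there are distributions $\tilde F^l\sim_rF$ with $\tv(\tilde F^l,F^l)\to0$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the convex set of distributions $Q$ for which $Q-F$ has finite support, and put $\bm e(Q):=(m_j(Q)-m_j(F))_{1\le j\le r}$. We may assume that $F^l\in\mathcal Q$: replace $F^l$ by $F$ beyond a sufficiently distant point and rescale the remaining part.

Suppose that $\bm0$ is an interior point of $\bm e(\mathcal Q)$. Since $\bm e(F^l)\to\bm0$, there are $t_l\to0$ and $Q^l\in\mathcal Q$ with $(1-t_l)\bm e(F^l)+t_l\bm e(Q^l)=\bm0$. Take $\tilde F^l:=(1-t_l)F^l+t_lQ^l$.

Otherwise, a supporting hyperplane gives a polynomial $g$ of degree $s\in\{1,\ldots,r\}$ with $\sum gQ\ge\sum gF$ for all $Q\in\mathcal Q$. Moving an atom of $F$ to an arbitrary point shows that every atom of $F$ minimizes $g$ over $\N$. Subtract the minimum from $g$. Its zero set $\mathcal Z$ in $\N$ then contains the support of $F$ and has at most $s$ points, and $g(x)\ge c(1+x)^s$ on $\N\setminus\mathcal Z$. From $\sum gF^l\to0$ we get $\sum_{x\notin\mathcal Z}(1+x)^sF^l(x)\to0$. Integrating the Lagrange basis polynomials of $\mathcal Z$ now gives $F^l(x)\to F(x)$ for $x\in\mathcal Z$. Hence $\tilde F^l:=F$ works.
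\end{proof}

\noindent\emph{Proof of (i).}
Let $\bm F,\bm F'\in\mathcal C$ satisfy $d(\bm F,\bm F')\ge\delta$, and put $\Psi_i(z):=\frac12\sum_x\{F_i(x)-F_i'(x)\}z^x$. By compactness and the identity theorem, there are $i$ and $z\in[0,1/2]$ with $|\Psi_i(z)|\ge c$, where $c$ does not depend on the pair. The function $\log|\Psi_i|$ is subharmonic and nonpositive on the unit disc, and the Poisson kernel at $z$ is at least $1/3$. Together with Jensen's inequality, this gives
\[
\log c\le\frac1{6\pi}\int_{-h}^h\log|\Psi_i(e^{\ii u})|\,du\le\frac h{3\pi}\log\|\bm\phi-\bm\phi'\|_h .
\]

\noindent\emph{Proof of (ii).}
Fix $\bm F\in\mathcal H$ and $\bm F'\in\mathcal C$ with $\bm F'\sim_k\bm F$ and $d(\bm F',\mathcal H)\ge\delta$. Each $\phi_i-\phi_i'$ is a trigonometric polynomial with a zero of order at least $k+1$ at $0$.

\medskip\noindent\emph{Proof of (iii).}
Put $r:=k+1$ and $\chi_r(x):=\sinc^{2r}(x/(2r))$. For $0\le j\le r$, the function $x^j\chi_r(x)$ is square integrable and of exponential type $1$. By the Paley--Wiener theorem, it equals $\int_{-1}^1e^{\ii vx}g_j(v)dv$ for some $g_j\in L^2$. The Cauchy--Schwarz inequality gives, for any two operators,
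\begin{equation}\label{eq:pw}
\Big|\sum_xx^j\chi_r(hx)\{F_i'(x)-F_i(x)\}\Big|\le Ch^{-j}\|\bm\phi-\bm\phi'\|_h,\qquad0\le j\le r .
\end{equation}

Suppose that (iii) fails. Then there are $h_l\to0$, $\bm F^l\in\mathcal H$ and $\bm Q^l\in\mathcal C$ with $d(\bm Q^l,\mathcal H)\ge\delta$, whose characteristic functions differ by $o(h_l^r)$ in $\|\cdot\|_{h_l}$. We may assume that $\bm F^l\to\bm F\in\mathcal H$. By \eqref{eq:pw} and uniform integrability,
\[
\sum_xx^j\chi_r(h_lx)Q_i^l(x)\to m_j(F_i),\qquad0\le j\le r .
\]
Normalize $\chi_r(h_l\,\cdot)Q_i^l$ to a probability distribution. Since $0\le\chi_r\le1$, the case $j=0$ shows that its distance from $Q_i^l$ tends to zero. Lemma \ref{lem:stab} then gives $\tilde{\bm F}^l\sim_r\bm F$ with $d(\tilde{\bm F}^l,\bm Q^l)\to0$. As $r\ge2$, we have $\tilde{\bm F}^l\in\mathcal C$. Hence $\rho_r\ge\delta$, a contradiction.

\medskip\noindent\emph{Proof of (iv).}
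Put $\nu(x):=\chi_2(hx)\{F_i'(x)-F_i(x)\}$ and $D:=h^{-2}\|\bm\phi-\bm\phi'\|_h$. By \eqref{eq:pw}, $|\sum_xx^j\nu(x)|\le CD$ for $j=0,1,2$. Since $\nu(x)\ge0$ for $x\ge2$,
\[
\sum_{x\ge2}\nu(x)\le\sum_{x\ge2}x\nu(x)\le\sum_xx(x-1)\nu(x)\le CD .
\]
The cases $j=1$ and $j=0$ now give $|\nu(1)|+|\nu(0)|\le CD$. The negative part of $F_i'-F_i$ is supported on $\{0,1\}$, so $\tv(F_i,F_i')\le CD$.

\medskip\noindent\emph{Proof of (v).}
We use the product of Ingham (1934). The function $\vartheta(y):=\omega(2y^2)$ is nondecreasing and unbounded, and $\int_1^\infty\vartheta(y)y^{-2}dy<\infty$. The points $y_j:=\inf\{y\ge1:\vartheta(y)\ge j\}$, $j\ge1$, therefore satisfy $\sum_j1/y_j<\infty$. Put $x_0:=1+e\sum_j1/y_j$ and
\[
g(y):=\sin(x_0y)\prod_{j\ge1}\sinc(ey/y_j).
\]
For $y\ge1$, at least $\lfloor\vartheta(y)\rfloor$ factors have modulus at most $1/e$. Thus $|g(y)|\le Ce^{-\vartheta(y)}$ for all $y\ge0$. Also $g(y)=\E\sin(Xy)$, where $X:=x_0+e\sum_jU_j/y_j\in[1,2x_0]$ and the $U_j$ are independent and uniform on $[-1,1]$.

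For $0<h\le1$ and $x\in\N$, define
\[
\psi_h(x):=\int_0^\infty\frac{e^{-s}s^x}{x!}\,e^{-hs}g(\sqrt s)\,ds .
\]
The range $s\ge x/2$ contributes at most $Ce^{-\omega(x)}$ in modulus. The range $s<x/2$ contributes at most $e^{-cx}$, by Chernoff's bound for the gamma distribution. Monotonicity and integrability imply $\omega(x)=o(\sqrt x)$. Hence $|\psi_h|\le CF_i$, uniformly in $h$.

The Laplace transform of $\sin(X\sqrt s)$ gives, for $|z|\le1$ and $w:=1+h-z$,
\[
\Psi_h(z):=\sum_x\psi_h(x)z^x=\int_0^\infty e^{-ws}g(\sqrt s)\,ds=\frac{\sqrt\pi}{2w^{3/2}}\,\E\big(Xe^{-X^2/(4w)}\big).
\]
At $z=0$ this shows that $\psi_h(0)\ge c$. For $z=e^{\ii u}$ with $|u|\le h$, we have ${\rm Re}\,w\ge h$ and $|w|\le2h$. So ${\rm Re}(1/w)\ge1/(4h)$ and $|\Psi_h(e^{\ii u})|\le Ch^{-3/2}e^{-1/(16h)}$.

Replace $F_i$ by $F_i':=(F_i+t\psi_h)/\{1+t\Psi_h(1)\}$, where $t>0$ is small and fixed. The bound $|\psi_h|\le CF_i$ and Assumption \ref{ass} ensure that $\bm F'\in\mathcal C$. For small $h$, we have $F_i'(0)-F_i(0)\ge c$ and $|\phi_i'-\phi_i|\le e^{-c/h}$ on $[-h,h]$.\qed

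\section{Proof of Theorem \ref{thm:pois}}\label{app:pois}
First, we prove the lower bounds. When both disturbances have the distribution $\pi_M$, exchanging all the counting variables gives $\hel(q_{\bm x},q'_{\bm x})\le\sum_ix_i\,\hel(\pi_M*F_i,\pi_M*F_i')$. By Lemma \ref{lem:mom}, Lemma \ref{lem:two} applies with
\begin{equation}\label{eq:kappa}
\kappa=CM^2\max_i\hel^2(\pi_M*F_i,\pi_M*F_i').
\end{equation}

For (i), fix $\bm F\in\mathcal H$ and $\bm F'\sim_k\bm F$ with $d(\bm F',\mathcal H)\ge\delta$, and put $\nu:=F_i'-F_i$. Let $(x)_j$ denote the falling factorial. We have $\pi_M(y-x)=\pi_M(y)(y)_x/M^x$ and $(y)_x(y)_{x'}=\sum_j(x)_j(x')_j(y)_{x+x'-j}/j!$. These identities give
\[
\sum_y\frac{(\pi_M*\nu)(y)^2}{\pi_M(y)}=\sum_{j\ge0}\frac1{j!\,M^j}\Big\{\sum_x(x)_j\nu(x)\Big\}^2\le CM^{-k-1}.
\]
Since $\pi_M*F_i\ge a\pi_M$, we get $\kappa\le CM^{1-k}$, and hence $n^\circ\ge cM^{k-1}$. The proofs of Theorem \ref{thm:det}(i) and (ii) now apply to $n^\circ$.

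For (ii), put $h:=M^{-1/3}$ and take $\bm F'$ from Lemma \ref{lem:mod}(v). On $h\le|u|\le\pi$ we have $|\gamma(u)|\le e^{-cMh^2}$. So $|\gamma(\phi_i-\phi_i')|\le2e^{-cM^{1/3}}$ on all of $[-\pi,\pi]$. Fourier inversion for $y<N$ and Markov's inequality for $y\ge N$ give
\[
\sum_y|\pi_M*F_i-\pi_M*F_i'|(y)\le2Ne^{-cM^{1/3}}+CM/N .
\]
Optimizing over $N$ and using \eqref{eq:kappa}, we obtain $\log n^\circ\ge cM^{1/3}$.

Next, we prove the upper bound in (ii). With the same $h$, define
\[
\tilde T_n(\bm F):=\sum_{\bm x\in\N^p}\Big\|\frac1{\sqrt n}\sum_{t=1}^n\mathbb I\{\bm Y_{t-1}=\bm x\}\big(e^{\ii uZ_t}-\gamma(u)\bm\phi(u)^{\bm x}\big)\Big\|_h^2 .
\]
By \eqref{eq:ccf}, its expectation at the true operator is at most $1$. The test that rejects when $\tilde T_n(\bm F)>2/\alpha$ therefore has size at most $\alpha$.

Let the true operator $\bm F'$ satisfy $d(\bm F,\bm F')\ge\delta$, and use the notation of the proof of Lemma \ref{lem:design} for the true model. Given $\bm Y_{t-1}\in\mathcal B^p$, the variable $Z_t-\epsilon_t$ lies within $C\sqrt M$ of $\mu'\bar m=\bar m-M$ with probability at least $1/2$. By Stirling's formula, $q'_{\bm x}(y)\ge cM^{-1/2}$ for $\bm x\in\mathcal B^p$ and $y\in\mathcal B$. Thus
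\[
\Prob(\bm Y_{t-1}=\bm x\mid\mathcal F_{t-p-1})\ge cM^{-p/2}\,\mathbb I\{\bm Y_{t-p-1}\in\mathcal B^p\}\ge cM^{-p/2}I_t,\qquad\bm x\in\mathcal B^p.
\]
Put $\bm x_0:=\lfloor\bar m\rfloor\bm1$, and let $\bm x_i$ be $\bm x_0$ with its $i$th coordinate increased by one. If $n\ge CM^p$, then \eqref{eq:avg} and the bound on $\Prob(\Omega_0)$ show that, with probability at least $1-\alpha/2$, each of $\bm x_0,\ldots,\bm x_p$ is visited at least $cnM^{-p/2}$ times. With probability at least $1-\alpha$, this holds together with $\tilde T_n(\bm F')\le2/\alpha$.

Suppose that the test does not reject on this event. Then $D_i:=\gamma\{(\bm\phi')^{\bm x_i}-\bm\phi^{\bm x_i}\}$ satisfies $\|D_i\|_h\le CM^{p/2}n^{-1/2}$ for $0\le i\le p$. For $i\ge1$,
\[
\gamma\,(\bm\phi')^{\bm x_0}(\phi_i'-\phi_i)=D_i-\phi_iD_0 .
\]
Since $|\gamma(u)|\ge e^{-Mu^2/2}$ and $|\phi_i'(u)|^2\ge1-u^2/a$, we have $|\gamma\,(\bm\phi')^{\bm x_0}|\ge e^{-CMh^2}$ on $[-h,h]$. Lemma \ref{lem:mod}(i) now gives
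\[
e^{-C/h}\le\|\bm\phi-\bm\phi'\|_h\le CM^{p/2}n^{-1/2}e^{CMh^2}.
\]
As $1/h=Mh^2=M^{1/3}$, this is impossible once $\log n$ exceeds a large multiple of $M^{1/3}$.\qed

\end{document}
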